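\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\newtheoremstyle{note}{}{}{}{}{\itshape}{.}{.5em}{}
\theoremstyle{note}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cl}{\boldsymbol{c}}
\newcommand{\up}{\boldsymbol{g}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\itm}[1]{{\rm(\textit{\romannumeral#1})}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Min}{Min}

\begin{document}

\title{Minimum bases of closure operators parameterized by finite monoids
  and by time shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
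\maketitle

\begin{abstract}
  We study how many if-then formulas are needed to describe a closure
  operator parameterized by a monoid of isotone Galois connections. For every
  parameterization of a finite lattice, we prove an analog of the
  Guigues--Duquenne theorem: the bases are the covers of a canonical set of
  classes of pseudo-intents. From it we derive a dichotomy for all finite
  partially ordered monoids with zero, commutative or not. We define the rank
  of such a monoid in terms of its idempotents. If the rank is at most two,
  theories can be minimized in polynomial time under every action of the
  monoid. Otherwise, minimization is NP-complete already under one fixed
  action. We also treat the infinite parameterization by time shifts. Every
  finite theory of temporal attribute implications can be effectively
  minimized. With time points written in unary, the minimum size is
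  computable in polynomial space and is PSPACE-hard to compute.
\end{abstract}

\section{Introduction}
This paper is concerned with the shortest descriptions of closure operators
by if-then formulas. Two classic results explain much of the success of such
formulas in data analysis. Guigues and Duquenne~\cite{GuDu} found that every
closure operator on a finite set has a canonical base given by its
pseudo-intents, and no base has fewer formulas. Maier~\cite{Mai} showed that
any set of formulas can be turned into an equivalent set of minimum size in
polynomial time. See~\cite{Wild} for a survey.

Vychodil~\cite{Vy:CS} introduced closure operators parameterized by systems
of isotone Galois connections as a common framework for graded and temporal
attribute implications. In this framework, a formula $a \Rightarrow b$ stands
for all its images under a monoid of lower adjoints. The paper~\cite{Vy:CS}
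ends by asking for necessary and sufficient conditions under which known
results carry over to this setting. We address the question for the two
results above. The difficulty is that the images of one formula have
antecedents with different closures, and each image may help to derive the
others. Hence a base can no longer be minimized separately for each closed
set.

Earlier results are of two kinds. Some give bases of minimum size for special
parameterizations. Graded attribute implications can be minimized in
polynomial time when the hedge is the globalization~\cite{Vy:Min}, which is
the trivial parameterization; the same paper gives counterexamples to its
method for other hedges. Minimal bases of finite temporal data are studied
in~\cite{TrVy:Min}, and for implications under a group of symmetries we refer
to~\cite{GaOb}. Other results apply more widely and concern non-redundant
bases~\cite{BeVy,Vy:Par,Vy:Wit}. In particular, \cite{Vy:Wit} proves for
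every hedge on a finite residuated lattice that some system of pseudo-intents
gives a minimum base, but it obtains this system from a base already known to
be minimum. We know of no description of minimum bases for general
parameterizations, and of no procedure which minimizes an arbitrary finite
temporal theory. We prove the following.

\begin{enumerate}
\item For every parameterization of a finite lattice, each parameterized
  closure operator has a canonical set of classes of pseudo-intents. The
  classes are computable from any base in polynomial time when the monoid is
  given explicitly. Formulas with closed consequents form a base iff they
  cover all the classes (Theorem~\ref{th:cover}). One formula covers at most
  $\rk(\M)$ classes, where the \emph{rank} $\rk(\M)$ depends only on the
  partially ordered monoid $\M$ of the parameterization
  (Theorem~\ref{th:rank}).
\item The rank decides the complexity of minimization over the class of all
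  actions of $\M$ (Theorem~\ref{th:dich}). In rank one, the pseudo-intents
  give a minimum base. In rank two, a minimum base is obtained from a maximum
  matching. In any higher rank, the problem is NP-complete. For a finite
  monoid with no order prescribed, the tractable case is the one in which all
  idempotents other than $1$ lie in the minimal ideal
  (Corollary~\ref{cor:plain}).
\item For a theory of $n$ temporal attribute implications, the role of
  pseudo-intents is played by at most $3n$ ultimately periodic sets
  (Theorem~\ref{th:temp}). It follows that a minimum equivalent theory is
  computable. For time points written in unary, finding its size takes
  polynomial space and is PSPACE-hard (Theorem~\ref{th:pspace}).
\end{enumerate}

The proofs build on two known ideas. One is the description of bases by
quasi-closed sets, see~\cite{Wild}. The other, from the representation theory
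of finite monoids~\cite{St}, is to study an action on the images of the
idempotents. Our input is always a theory and not a data table. From a table,
even the classic canonical base cannot be computed in output-polynomial time
unless $\mathrm{P} = \mathrm{NP}$, see~\cite{Ba}.

Section~\ref{sec:prelim} fixes the notation. Pseudo-intents and the rank are
introduced in Section~\ref{sec:pseudo}. Section~\ref{sec:compl} contains the
dichotomy and examples, Section~\ref{sec:temp} deals with temporal attribute
implications, and Section~\ref{sec:concl} lists the questions which remain.

\section{Preliminaries}\label{sec:prelim}
Until Section~\ref{sec:temp}, all lattices and monoids are finite. We use
three standard facts about a finite monoid~\cite{St}. Each element has an
idempotent power. Each element with a right inverse is invertible. The
minimal ideal $K$ contains an idempotent, and for each idempotent $e \in K$
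the set $eKe$ is a group with neutral element $e$.

\subsection{Parameterizations}
An isotone Galois connection in a lattice $L$ is determined by its lower
adjoint, and the lower adjoints are the maps which preserve all suprema. A
parameterization in the sense of~\cite{Vy:CS} is a monoid of such
connections, partially ordered by comparing the lower adjoints pointwise. The
connection whose lower adjoint is constantly $0$ can always be added without
changing the parameterized closure operators. It is convenient to separate
the monoid from the lattice.

\begin{definition}
  An \emph{ordered monoid with zero} is a monoid $\M$ on a set $M$ with a
  partial order preserved by multiplication on both sides, and with a least
  element $0 \ne 1$ such that $0s = s0 = 0$ for all $s$. An \emph{action} of
  $\M$ on a lattice $L$ assigns to each $s \in M$ a lower adjoint
  $a \mapsto sa$ so that $(st)a = s(ta)$, $1a = a$, $0a = 0$, and $s \leq t$
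  implies $sa \leq ta$. The upper adjoint of $s$ is denoted by $\up_s$, i.e.,
  $sa \leq x$ iff $a \leq \up_s(x)$.
\end{definition}

\subsection{Theories and bases}
Fix an action of $\M$ on $L$. A pair $\pr{u}{v}$ of elements of $L$
\emph{fails} in $x \in L$ if $u \leq x$ and $v \nleq x$. A \emph{formula} is
an expression $u \Rightarrow v$ with $u,v \in L$, and its \emph{instances}
are the pairs $\pr{su}{sv}$ for $s \in M$. A \emph{theory} $\Sigma$ is a set
of formulas, and $x$ is a \emph{model} of $\Sigma$ if no instance of a
formula from $\Sigma$ fails in $x$. The least model above $a$ is denoted by
$\cl_\Sigma(a)$. It is reached by a \emph{derivation}
\begin{align}
  a = a_0 \leq \cdots \leq a_r = \cl_\Sigma(a), \qquad
  a_i = a_{i-1} \vee s_iv_i, \quad s_iu_i \leq a_{i-1},
  \label{eqn:der}
\end{align}
where $u_i \Rightarrow v_i \in \Sigma$ and $s_i \in M$. By~\cite[Sections~4.1
and~5]{Vy:CS}, the operators $\cl_\Sigma$ are exactly the parameterized
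closure operators, i.e., the closure operators $\cl$ such that
\begin{align}
  s\cl(a) \leq \cl(sa) \label{eqn:str}
\end{align}
for all $s \in M$ and $a \in L$. If $\cl_\Sigma = \cl$, then $\Sigma$ is a
\emph{base} of $\cl$. Bases of the same operator are \emph{equivalent}. A
base is \emph{minimum} if no equivalent theory has fewer formulas, and
\emph{non-redundant} if no proper subset is equivalent to it. Replacing each
formula $a \Rightarrow b$ of a base by $a \Rightarrow \cl(a)$ yields a base.

\begin{lemma}\label{le:trace}
  Let $\Gamma$ be a base of $\cl$, let $h \in M$, and let $\pr{ha}{h\cl(a)}$
  fail in $x$. Then there are $u \Rightarrow v \in \Gamma$ and $s \in M$ such
  that $sv \leq \cl(a)$ and $\pr{hsu}{hsv}$ fails in $x$.
\end{lemma}
\begin{proof}
  In a derivation~\eqref{eqn:der} by $\Gamma$, take the first $i$ with
  $ha_i \nleq x$. Then $hs_iu_i \leq ha_{i-1} \leq x$, and $hs_iv_i \nleq x$
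  because $h$ preserves suprema.
\end{proof}

\section{Pseudo-intents of parameterized closure operators}\label{sec:pseudo}
In this section, we fix an action of $\M$ on $L$ and a parameterized closure
operator $\cl$. We also fix a base $\Sigma$ of $\cl$ whose formulas have the
form $b \Rightarrow \cl(b)$.

A \emph{rule} is a pair $\pr{ha}{h\cl(a)}$ with $h \in M$ and $a \in L$. For
an idempotent $e \in M$, it is an \emph{$e$-rule} if $h$ can be taken from
$eM$. If $\pr{u}{v}$ is a rule, then $u \leq v \leq \cl(u)$
by~\eqref{eqn:str}, and $\pr{hu}{hv}$ is an $e$-rule for every $h \in eM$. We
define a reflexive and transitive relation on rules by
\begin{align}
  \pr{u}{v} \preceq \pr{u'}{v'} \quad\text{iff}\quad
  su \leq u' \text{ and } sv = v' \text{ for some } s \in M.
  \label{eqn:prec}
\end{align}

\begin{definition}\label{def:pseudo}
  Let $e \in M$ be idempotent. A pair $\pr{p}{n}$ is a \emph{quasi-intent at
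    $e$} if $p = ep$, $n = e\cl(p) \ne p$, and every $e$-rule $\pr{u}{v}$
  which fails in $p$ has $v = n$. A \emph{pseudo-intent} is a quasi-intent
  which is $\preceq$-minimal among the quasi-intents at all idempotents. Two
  pseudo-intents are in the same \emph{class} if each is $\preceq$ the other.
  An element $a \in L$ \emph{covers} the class of $\pr{p}{n}$ if
  $\pr{a}{\cl(a)} \preceq \pr{p}{n}$.
\end{definition}

For $M = \{0,1\}$ we get the pairs $\pr{p}{\cl(p)}$ where $p$ is a
pseudo-intent in the usual sense, and each class has one member. In general,
a quasi-intent $\pr{p}{n}$ at $e$ is itself an $e$-rule. Directly from the
definition, for every rule $\pr{u}{v}$ and $h \in eM$,
\begin{align}
  \text{if } \pr{hu}{hv} \text{ fails in } p, \text{ then } hv = n
  \text{ and } \pr{u}{v} \preceq \pr{p}{n}.
  \label{eqn:key}
\end{align}
Conversely, if $s$ witnesses $\pr{u}{v} \preceq \pr{p}{n}$, then so does
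$es \in eM$.

Quasi-intents are obtained by the following \emph{saturation}. Let $u = eu$
and $n = e\cl(u)$. Start with $p = u$. As long as a pair $\pr{hb}{h\cl(b)}$
with $b \Rightarrow \cl(b) \in \Sigma$, $h \in eM$, and $h\cl(b) < n$ fails
in $p$, replace $p$ by $p \vee h\cl(b)$. Denote the result by $[u]_e$.

\begin{lemma}\label{le:sat}
  If $u = eu$ and $[u]_e \ne e\cl(u)$, then $\pr{[u]_e}{e\cl(u)}$ is a
  quasi-intent at~$e$.
\end{lemma}
\begin{proof}
  Put $p = [u]_e$ and $n = e\cl(u)$. As a supremum of fixed points of $e$,
  the element $p$ is fixed by $e$. We have $u \leq p \leq n \leq \cl(u)$
  by~\eqref{eqn:str}, and so $e\cl(p) = n$. Let $\pr{ha}{h\cl(a)}$ with
  $h \in eM$ fail in $p$. Then $h\cl(a) = eh\cl(a) \leq e\cl(ha) \leq n$. If
  $h\cl(a) < n$, Lemma~\ref{le:trace} gives a pair $\pr{hsb}{hs\cl(b)}$ with
  $b \Rightarrow \cl(b) \in \Sigma$ and $hs\cl(b) < n$ which fails in $p$.
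  This is impossible since the saturation has stopped.
\end{proof}

The next assertion says that quasi-intents detect every element which is not
closed. In the classic case one takes a failing formula with a minimal
closure. In our setting such a descent may run in a cycle, and idempotents
are what excludes the cycles. Let $\mathcal{Q}_\Sigma$ be the set of all
pairs
\begin{align*}
  \pr{[eb]_e}{e\cl(b)}, \quad\text{where }
  b \Rightarrow \cl(b) \in \Sigma, \quad ee = e, \quad
  [eb]_e \ne e\cl(b) \leq \cl(b).
\end{align*}
If $e\cl(b) \leq \cl(b)$, then $\cl(eb) \leq \cl(b)$, and thus
$e\cl(b) = ee\cl(b) \leq e\cl(eb) \leq e\cl(b)$. Hence $e\cl(eb) = e\cl(b)$,
and $\mathcal{Q}_\Sigma$ consists of quasi-intents by Lemma~\ref{le:sat}. It
has at most $|M| \cdot |\Sigma|$ members.

\begin{lemma}\label{le:detect}
  If $x \ne \cl(x)$, then $\pr{sp}{sn}$ fails in $x$ for some
  $\pr{p}{n} \in \mathcal{Q}_\Sigma$ and $s \in M$.
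\end{lemma}
\begin{proof}
  Suppose not. Let $W$ be the set of all $(s,b)$ such that $s \in M$,
  $b \Rightarrow \cl(b) \in \Sigma$, and $\pr{sb}{s\cl(b)}$ fails in $x$. It
  is finite and non-empty. For $(s,b) \in W$, consider the submonoid
  \begin{align*}
    G = \{t \in M;\, st = s \text{ and } t\cl(b) \leq \cl(b)\}.
  \end{align*}
  Choose $t \in G$ for which $t\cl(b)$ is minimal, and let $e$ be the
  idempotent power of $t$. Then $e \in G$ and $e\cl(b) \leq t\cl(b)$, so
  $e\cl(b)$ is minimal as well.

  Put $p = [eb]_e$ and $n = e\cl(b)$. We have $sn = s\cl(b) \nleq x$. If
  $sp \leq x$, then $p \ne n$, and $\pr{p}{n} \in \mathcal{Q}_\Sigma$
  contradicts our assumption. Thus $sp \nleq x$, while $seb = sb \leq x$.
  Consider the first step of the saturation after which the image under $s$
  is not below $x$. It uses a pair $\pr{hb'}{h\cl(b')}$ such that
  \begin{align}
    (sh,b') \in W \quad\text{and}\quad h\cl(b') < e\cl(b) \leq \cl(b).
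    \label{eqn:succ}
  \end{align}
  Call $(sh,b')$ the successor of $(s,b)$.

  Every member of $W$ has a successor, so some $(s,b) \in W$ lies on a cycle
  $(s,b),(sh_1,b_1),\ldots,(sh_1 \cdots h_k,b_k) = (s,b)$ with $k \geq 1$.
  Take $G$ and $e$ chosen for this $(s,b)$, and put $t' = h_1 \cdots h_k$.
  Then $st' = s$, and repeated use of~\eqref{eqn:succ} gives
  $t'\cl(b) \leq h_1\cl(b_1) < e\cl(b) \leq \cl(b)$. Hence $t' \in G$,
  contrary to the minimality of $e\cl(b)$.
\end{proof}

\begin{theorem}\label{th:cover}
  Let $\cl$ be a parameterized closure operator on a finite lattice~$L$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] For $A \subseteq L$, the theory
    $\{a \Rightarrow \cl(a);\, a \in A\}$ is a base of $\cl$ iff each class
    of pseudo-intents is covered by some $a \in A$.
  \item[\itm{2}] If one pseudo-intent $\pr{p}{n}$ is chosen from each class,
    then the formulas $p \Rightarrow n$ form a non-redundant base of $\cl$.
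  \item[\itm{3}] The $\preceq$-minimal members of $\mathcal{Q}_\Sigma$ are
    pseudo-intents, and each class contains one of them.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\Gamma$ be a theory such that $\pr{u}{v}$ is a rule for each
  $u \Rightarrow v \in \Gamma$. We claim that $\Gamma$ is a base iff for
  each pseudo-intent $\pr{p}{n}$ there is $u \Rightarrow v \in \Gamma$ with
  $\pr{u}{v} \preceq \pr{p}{n}$. Both \itm{1} and \itm{2} follow, because
  pseudo-intents from different classes are incomparable.

  Let $\Gamma$ be a base and let $\pr{p}{n}$ be a quasi-intent at $e$. The
  pair $\pr{ep}{e\cl(p)}$ fails in $p$. By Lemma~\ref{le:trace}, some
  $\pr{esu}{esv}$ with $u \Rightarrow v \in \Gamma$ fails in $p$,
  and~\eqref{eqn:key} gives $\pr{u}{v} \preceq \pr{p}{n}$.

  Conversely, let $\Gamma$ satisfy the condition. Every closed element is a
  model of $\Gamma$. For $x \ne \cl(x)$, take $\pr{p}{n}$ and $s$ from
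  Lemma~\ref{le:detect}. There is a pseudo-intent $\preceq \pr{p}{n}$, so
  there are $u \Rightarrow v \in \Gamma$ and $h \in M$ with $hu \leq p$ and
  $hv = n$. Then $\pr{shu}{shv}$ fails in $x$. Hence $\Gamma$ is a base.

  For \itm{3}, it suffices to find a member of $\mathcal{Q}_\Sigma$ below a
  given quasi-intent $\pr{p}{n}$ at $e$. The element $x = \up_e(p)$ is not
  closed since $p \leq x$ and $\cl(p) \nleq x$. Lemma~\ref{le:detect} gives
  $\pr{p'}{n'} \in \mathcal{Q}_\Sigma$ and $s$ such that $\pr{esp'}{esn'}$
  fails in $p$. By~\eqref{eqn:key}, $\pr{p'}{n'} \preceq \pr{p}{n}$.
\end{proof}

We call a base as in \itm{2} \emph{canonical}. It need not be minimum, since
one element may cover several classes. We now show that this can happen only
if $\M$ contains a particular configuration of idempotents.

\begin{definition}\label{def:rank}
  Let $e_1,\ldots,e_k$ be non-zero idempotents of $\M$ and let $T$ be the
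  submonoid they generate. The sequence $e_1,\ldots,e_k$ is \emph{triangular}
  if
  \begin{align}
    e_j \nleq e_je_it \quad\text{for all } i < j \text{ and } t \in T.
    \label{eqn:tri}
  \end{align}
  The \emph{rank} $\rk(\M)$ is the greatest length of a triangular sequence.
\end{definition}

The members of a triangular sequence are distinct, so the rank is finite.

\begin{theorem}\label{th:rank}
  Each $a \in L$ covers at most $\rk(\M)$ classes. Consequently, a canonical
  base has at most $\rk(\M)$ times as many formulas as a minimum base.
\end{theorem}
\begin{proof}
  Fix a canonical base $\Gamma$ and put $m = \cl(a)$. Let $a$ cover $k$
  classes, represented in $\Gamma$ by quasi-intents $\pr{p_i}{n_i}$ at
  idempotents $d_i$. Choose $h_i \in d_iM$ with $h_ia \leq p_i$ and
  $h_im = n_i$.

  Take a derivation $a = a_0 \leq \cdots \leq a_r = m$ by $\Gamma$. For each
  $i$, let $r_i$ be the first index with $h_ia_{r_i} \nleq p_i$. Step $r_i$
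  uses an instance $\pr{s_ip}{s_in}$ of some $p \Rightarrow n \in \Gamma$,
  and $\pr{h_is_ip}{h_is_in}$ fails in $p_i$. By~\eqref{eqn:key},
  $\pr{p}{n} \preceq \pr{p_i}{n_i}$, which forces
  $\pr{p}{n} = \pr{p_i}{n_i}$. Thus the indices $r_i$ are distinct, and we
  may assume $r_1 < \cdots < r_k$. We have
  \begin{align}
    s_in_i \leq m, \qquad h_is_ip_i \leq p_i, \qquad h_is_in_i = n_i, \qquad
    h_js_in_i \leq p_j \ \text{ for } i < j,
    \label{eqn:four}
  \end{align}
  where the last inequality holds because $s_in_i \leq a_{r_j-1}$.

  Choose $q \geq 1$ such that all $e_i = (s_ih_i)^q$ are idempotent. Since
  $s_ih_im = s_in_i \leq m$, we get $e_im \leq s_in_i \leq m$. Hence
  $tm \leq m$ for every $t$ in the submonoid $T$ generated by
  $e_1,\ldots,e_k$. Using $h_je_j = (h_js_j)^qh_j$ and~\eqref{eqn:four}, for
  $i < j$ and $t \in T$ we obtain
  \begin{align*}
    h_je_jm &= (h_js_j)^qn_j = n_j \nleq p_j, \\
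    h_je_je_itm &\leq (h_js_j)^qh_js_in_i \leq (h_js_j)^qp_j \leq p_j.
  \end{align*}
  The first line, which holds for every $j$, shows that $e_j \ne 0$. The two
  lines together show that $e_j \nleq e_je_it$. So $e_1,\ldots,e_k$ is
  triangular. The second claim follows from Theorem~\ref{th:cover}\,\itm{1}.
\end{proof}

\begin{example}
  The bound can be attained for each value of the rank. Let
  $L = M = \{0 < \cdots < k\}$, where both the multiplication and the action
  are given by the minimum. Then $\rk(\M) = k$. For the theory
  $\{0 \Rightarrow k\}$, the quasi-intents are the pairs $\pr{i-1}{i}$ for
  $i = 1,\ldots,k$, and they are pairwise incomparable. The canonical base
  thus has $k$ formulas and a minimum base has one.
\end{example}

\section{Complexity of minimization}\label{sec:compl}
For a finite ordered monoid with zero $\M$, let $\Min(\M)$ be the following
problem. We are given a finite lattice $D$ of degrees by its table, a finite
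set $Y$ of attributes, an action of $\M$ on $L = D^Y$, a theory $\Sigma$, and
a number $k$. The action is specified by its values on the elements which are
non-zero at a single attribute. We ask whether $\Sigma$ is equivalent to a
theory with at most $k$ formulas.

Chains in $D^Y$ have length at most $|D| \cdot |Y|$, so both adjoints,
closures, and saturations are computable in polynomial time. Equivalence of
two theories can be tested by computing closures of their antecedents. Since
we may assume $k \leq |\Sigma|$, the problem is in NP.

Let $D_\M$ be the lattice of non-empty down-sets of $\M$ ordered by
inclusion, and let $\dn U$ be the down-set generated by $U \subseteq M$. The
\emph{regular action} of $\M$ on $D_\M^Y$ is given by
$(sa)(y) = \dn\{st;\, t \in a(y)\}$.

\begin{theorem}\label{th:dich}
  Let $\M$ be a finite ordered monoid with zero.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] If\/ $\rk(\M) = 1$, then every canonical base is minimum.
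  \item[\itm{2}] If\/ $\rk(\M) \leq 2$, then a minimum base equivalent to a
    given theory can be computed in polynomial time, even if the table of
    $\M$ is a part of the input.
  \item[\itm{3}] If\/ $\rk(\M) \geq 3$, then $\Min(\M)$ is NP-complete, even
    if it is restricted to the regular action.
  \end{enumerate}
\end{theorem}

Part \itm{1} is a case of Theorem~\ref{th:rank}. The other parts are proved
in the next two subsections.

\subsection{Monoids of rank at most two}
\begin{proof}[Proof of Theorem~\ref{th:dich}\,\itm{2}]
  Replace the consequents in $\Sigma$ by the closures of the antecedents,
  compute $\mathcal{Q}_\Sigma$, and compare its members
  using~\eqref{eqn:prec}. By Theorem~\ref{th:cover}\,\itm{3}, we get a
  representative of each class in polynomial time.

  Let $\pr{p_i}{n_i}$, $i = 1,\ldots,k$, be pseudo-intents at idempotents
  $e_i$. Suppose that $a$ covers all of them, with witnesses $h_i \in e_iM$.
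  Then
  \begin{align}
    a' = \up_{h_1}(p_1) \wedge \cdots \wedge \up_{h_k}(p_k)
    \label{eqn:common}
  \end{align}
  satisfies $h_ia' \leq p_i$ and $a \leq a'$. Thus $h_i\cl(a') \geq n_i$, and
  $a'$ also covers all of them by~\eqref{eqn:key}. So a common cover, if
  there is one, is found among at most $|M|^k$ elements~\eqref{eqn:common}.

  Form the graph whose vertices are the classes, two of them being adjacent
  if they have a common cover. By Theorems~\ref{th:cover} and~\ref{th:rank},
  a minimum base corresponds to a partition of the vertices into as few edges
  and single vertices as possible. Such a partition is given by a maximum
  matching, which can be found in polynomial time~\cite{Ed}.
\end{proof}

\begin{remark}
  For fixed $\M$ of any rank, \eqref{eqn:common} lets us list in polynomial
  time all sets of classes with a common cover. They have at most $\rk(\M)$
  elements. The greedy algorithm for set cover~\cite{Jo} therefore finds a
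  base whose size is within the factor $1 + \ln\rk(\M)$ of the minimum.
\end{remark}

\subsection{Monoids of rank at least three}
An initial segment of a triangular sequence is triangular, so there is a
triangular sequence $e_1,e_2,e_3$. Let $T$ be the submonoid generated by
$e_1$ and $e_2$. If $1 \leq e_it$ for some $i \leq 2$ and $t \in T$, then
$e_3 \leq e_3e_it$, contrary to~\eqref{eqn:tri}. Hence $e_1,e_2,1$ is
triangular, and from now on we put $e_3 = 1$. For $i = 1,2,3$, let
\begin{align*}
  E_i &= \dn(e_iT), \\
  R_i &= \{q \in E_i;\, e_i \nleq qt \text{ for all } t \in T\}, \\
  B_i &= \{0\} \cup \textstyle\bigcup_{j<i} e_iTe_jT.
\end{align*}
The set $R_i$ is a down-set such that $0 \in R_i$, $e_i \notin R_i$, and
$R_iT \subseteq R_i$. Moreover,
\begin{align}
  E_ie_jT \subseteq R_i \ \text{ for } j < i, \qquad\qquad
  R_3 = E_3 \setminus \{1\}.
  \label{eqn:R}
\end{align}
Indeed, for $j < i$ each element of $e_iTe_jT$ can be written as $e_ie_{j'}t$
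with $j' < i$ and $t \in T$, and so it is in $R_i$ by~\eqref{eqn:tri}. This
gives the first claim. For the second one, let $q \leq t'$ and $1 \leq qt$
with $t,t' \in T$. Then $1 \leq t't$. No non-empty product of $e_1$ and $e_2$
is above $1$, so $t = t' = 1$ and $q = 1$.

We give a reduction from three-dimensional matching, which is
NP-complete~\cite{Ka}. Its instance consists of disjoint sets $U_1,U_2,U_3$
of size $n$ and a set $H \subseteq U_1 \times U_2 \times U_3$ of triples
$\tau = (\tau_1,\tau_2,\tau_3)$. We may assume that each vertex is in some
triple. The question is whether there is a perfect matching, i.e., whether
$n$ of the triples contain all the vertices.

The attributes are $w$, $y_\tau$ for $\tau \in H$, and $z_1,\ldots,z_N$. For
non-empty $U \subseteq M$ and an attribute $y$, let $U \cdot y \in D_\M^Y$
have the value $\dn U$ at $y$ and $\{0\}$ elsewhere. Let $\Delta$ consist of
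the formulas
\begin{align}
  e_iT \cdot y_\tau \vee B_i \cdot w &\Rightarrow e_iT \cdot y_{\tau'}
  \label{eqn:Delta}
\end{align}
for all $i \in \{1,2,3\}$ and $\tau,\tau' \in H$ with $\tau_i = \tau'_i$. Put
$N = |M| \cdot (|\Delta|+1)$, and let $\Sigma$ consist of $\Delta$ and the
formulas
\begin{align*}
  \varphi_{\tau,l}\colon \quad
  T \cdot y_\tau \vee T \cdot z_l \Rightarrow T \cdot w
  \qquad (\tau \in H,\ 1 \leq l \leq N).
\end{align*}
For fixed $\M$, this theory is constructed in polynomial time.
Theorem~\ref{th:dich}\,\itm{3} follows from the next two lemmas.

\begin{lemma}
  If $H$ has a perfect matching $H_0$, then $\Sigma$ is equivalent to a
  theory with $Nn + |\Delta|$ formulas.
\end{lemma}
\begin{proof}
  Let $\Gamma \subseteq \Sigma$ consist of $\Delta$ and all
  $\varphi_{\tau,l}$ with $\tau \in H_0$. Take any $\tau \in H$ and $l$, and
  put $m = \cl_\Gamma(T \cdot y_\tau \vee T \cdot z_l)$. By~\eqref{eqn:str},
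  $tm \leq m$ for all $t \in T$. We show by induction that
  $e_iT \cdot w \leq m$ for $i = 1,2,3$.

  If this holds for all $j < i$, then $B_i \cdot w \leq m$. Take
  $\tau' \in H_0$ with $\tau'_i = \tau_i$. Formula~\eqref{eqn:Delta} gives
  $e_iT \cdot y_{\tau'} \leq m$, and the image of $\varphi_{\tau',l}$ under
  $e_i$ gives $e_iT \cdot w \leq m$. For $i = 3$, this means that
  $\varphi_{\tau,l}$ follows from $\Gamma$.
\end{proof}

\begin{lemma}
  If $H$ has no perfect matching, then every theory $\Gamma$ equivalent to
  $\Sigma$ has more than $Nn + |\Delta|$ formulas.
\end{lemma}
\begin{proof}
  Put $\cl = \cl_\Sigma$. For $v \in U_i$ and $1 \leq l \leq N$, define
  $x_{v,l} \in D_\M^Y$ as follows. Its value is $E_i$ at $z_l$ and at each
  $y_\tau$ with $\tau_i = v$. It is $R_i$ at $w$ and at the other $y_\tau$.
  It is $\{0\}$ at the other $z_{l'}$.

  First, we check that $x = x_{v,l}$ is a model of $\Delta$. Take the
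  formula~\eqref{eqn:Delta} for $j$, $\tau$, and $\tau'$, and suppose that
  the image of its antecedent under $s$ is below $x$. For $Q = se_jT$, this
  means $Q \subseteq x(y_\tau) \subseteq E_i$ and $sB_j \subseteq R_i$. We
  need $Q \subseteq x(y_{\tau'})$.
  \begin{itemize}\parskip=0pt
  \item If $j = i$, then $x(y_\tau) = x(y_{\tau'})$.
  \item If $j < i$, then $Q = (se_j)e_jT \subseteq R_i$ by~\eqref{eqn:R}.
  \item If $j > i$, then $qte_i \in sB_j \subseteq R_i$ for all $q \in Q$ and
    $t \in T$. Thus $e_i \nleq qte_i$, which implies $e_i \nleq qt$. Again,
    $Q \subseteq R_i$.
  \end{itemize}
  Since $R_i \subseteq x(y_{\tau'})$, the check is complete.

  On the other hand, if $\tau_i = v$, then the image of $\varphi_{\tau,l}$
  under $e_i$ fails in $x_{v,l}$. Say that $a$ \emph{refutes} $(v,l)$
  \emph{through} $s$ if $\pr{sa}{s\cl(a)}$ fails in $x_{v,l}$. As $x_{v,l}$
  is not a model of $\Gamma$, each pair $(v,l)$ is refuted by an antecedent
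  from $\Gamma$.

  \smallskip\noindent\emph{Claim 1. The pairs refuted by a given $a$ involve
    at most $|M|$ values of $l$.}

  Lowering the value of $x_{v,l}$ at $z_l$ to $\{0\}$ gives a model of
  $\Sigma$. If $sa \leq x_{v,l}$ and $sa \leq x_{v',l'}$ with $l' \ne l$,
  then $sa$ is below this model, and so $s\cl(a) \leq \cl(sa) \leq x_{v,l}$.
  Hence each $s$ serves at most one value of $l$.

  \smallskip\noindent\emph{Claim 2. If $a$ refutes $(v,l)$ with $v \in U_3$,
    then there is $\tau \in H$ such that every pair refuted by $a$ is one of
    $(\tau_1,l)$, $(\tau_2,l)$, $(\tau_3,l)$.}

  Let $a$ refute $(v,l)$ through $s$. By Lemma~\ref{le:trace}, the image of a
  formula from $\Sigma$ under some $ss_0$ fails in $x_{v,l}$. This formula is
  not in $\Delta$, so $ss_0T \subseteq E_3$ and $ss_0T \nsubseteq R_3$.
  By~\eqref{eqn:R}, $1 \in ss_0T$, and therefore $s$ is invertible.
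  Applying~\eqref{eqn:str} to $s$ and $s^{-1}$, we get $s\cl(a) = \cl(sa)$.
  Thus $a$ and $sa$ refute the same pairs, and we may assume that
  $a \leq x_{v,l}$ and $\cl(a) \nleq x_{v,l}$.

  An element with the same value at all $y_\tau$ is a model of $\Delta$.
  Hence $x_{v,l}$ becomes a model of $\Sigma$ if we lower its values at all
  $y_\tau$ to $R_3$. It also becomes a model if we lower its value at $z_l$
  to $R_3$. The element $a$ is below neither of these models, so
  $1 \in a(z_l)$ and $1 \in a(y_\tau)$ for some $\tau \in H$. Furthermore,
  let $x^*$ have the value $\{0\}$ at all $z_{l'}$ with $l' \ne l$ and the
  value $\dn T$ elsewhere. It is a model of $\Sigma$ above $a$, so
  $\cl(a) \leq x^*$.

  Now let $a$ refute $(v',l')$ through $s'$, where $v' \in U_i$. Then
  $s' \ne 0$, and $s'$ belongs to the values of $x_{v',l'}$ at $z_l$ and at
  $y_\tau$. The former gives $l' = l$. If $\tau_i \ne v'$, the latter gives
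  $s' \in R_i$. In that case $s'T \subseteq R_i$ and
  $s'\cl(a) \leq s'x^* \leq x_{v',l}$, a contradiction. This proves Claim~2.

  \smallskip Let $\Gamma_l$ be the set of formulas in $\Gamma$ whose
  antecedents refute some $(v,l)$ with $v \in U_3$. By Claim~2, the sets
  $\Gamma_l$ are disjoint and each has at least $n$ members. If
  $|\Gamma_l| = n$, the corresponding $n$ triples miss a vertex $v$, because
  there is no perfect matching. Then $(v,l)$ is refuted by a formula outside
  $\Gamma_1 \cup \cdots \cup \Gamma_N$. By Claim~1, one such formula serves
  at most $|M|$ values of $l$. Altogether,
  $|\Gamma| \geq Nn + N/|M| > Nn + |\Delta|$.
\end{proof}

\subsection{Examples}
The dichotomy is particularly simple if no order is prescribed.

\begin{corollary}\label{cor:plain}
  Let $M_0$ be a finite monoid. If every idempotent of $M_0$ other than $1$
  lies in the minimal ideal, then theories can be minimized in polynomial
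  time under all actions of $M_0$ by lower adjoints on lattices $D^Y$.
  Otherwise, minimization is NP-complete already for ordinary attribute
  implications, with $M_0$ acting by maps on the set of attributes.
\end{corollary}
\begin{proof}
  Let $\M$ result from $M_0$ by adding a new zero as the least element, the
  other elements being incomparable. The actions of $\M$ are the actions of
  $M_0$ by lower adjoints. The regular action is the action on subsets of
  $M_0 \times Y$ by left multiplication. We have seen that $\rk(\M) \geq 3$
  iff there is a triangular sequence $e,f,1$. Here it means that $e$ and
  $f$ are idempotents of $M_0$ other than $1$ and that $f \notin feT$, where
  $T$ is generated by $e$ and $f$.

  Let $K$ be the minimal ideal of $M_0$. If $f \in K$, then a power of $fef$
  is the neutral element $f$ of the group $fKf$, so $f \in feT$. If there is
  an idempotent $f \ne 1$ outside $K$, take an idempotent $e \in K$. Then
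  $e \ne 1$ since $K \ne M_0$, and $f \notin feT$ since $feT \subseteq K$.
\end{proof}

\begin{example}
  (a) The rank is one if $0$ and $1$ are the only idempotents. This covers
  every permutation group of the attributes, and also such a group combined
  with the multiples by degrees of a finite \L ukasiewicz chain. One instance
  is graded data observed in cyclic time.

  (b) The rank is one if every non-zero lower adjoint is extensive, since
  then $e_j \leq e_je_i$. The number of idempotents plays no role in this
  case.

  (c) On the time points $0,\ldots,r$ with $r \geq 2$, consider the maps
  $i \mapsto \min(i+1,r)$ and $i \mapsto \max(i-1,0)$. In the monoid
  generated by the first one, the only idempotent other than $1$ is a
  constant map, so all actions of this monoid are tractable. The monoid
  generated by both maps contains the idempotent $i \mapsto \max(i,1)$, while
  its minimal ideal consists of the constant maps. Its minimization problem
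  is NP-complete.
\end{example}

\section{Temporal attribute implications}\label{sec:temp}
We now turn to the parameterization by all time shifts~\cite{TrVy:Log}. Let
$Y$ be a finite set. For $X \subseteq Y \times \Z$ and $s \in \Z$, put
$X+s = \{\pr{y}{i+s};\, \pr{y}{i} \in X\}$. A formula $A \Rightarrow B$ has
finite $A,B \subseteq Y \times \Z$, and its instances are
$A+s \Rightarrow B+s$ for all $s \in \Z$. Failure, models, closures, and
equivalence are defined as before. Each point of a closure has a finite
derivation.

Fix a finite theory $\Sigma$ and put $\cl = \cl_\Sigma$. After shifting, all
its formulas lie in $Y \times [0,\ell]$. We write time points in unary, so
$\ell$ is bounded by the size of the input. No bound is placed on the
formulas of an equivalent theory, so it is not evident that the minimum size
is computable at all.

We identify sets of instances with subsets of $\Sigma \times \Z$. A subset of
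$Y \times \Z$ or $\Sigma \times \Z$ is \emph{$(t,\pi)$-periodic} if it is the
same at times $i$ and $i+\pi$ for all $i \geq t$, and at times $i$ and
$i-\pi$ for all $i \leq -t$. A set constructed from $\Sigma$ is \emph{tame}
if, in polynomial space, we can compute such $t$ and $\pi$ of polynomial
binary length and decide membership in the set, with the time given in
binary. The following assertion is a variant of the known periodicity of
least models of temporal rules, cf.~\cite{ChIm}.

\begin{lemma}\label{le:tame}
  Let $A \subseteq Y \times [0,\ell]$ and let $\Theta$ be a tame set of
  instances. Then the least $X \supseteq A$ in which no member of\/ $\Theta$
  fails is tame.
\end{lemma}
\begin{proof}
  Let $\Theta$ be $(t,\pi)$-periodic with $t > \ell$. The \emph{window} of a
  set at $i$ is its part in the times $[i,i+\ell]$. Let $i \geq t$, and let
  $X'$ be the closure of the window of $X$ at $i$ under the members of
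  $\Theta$ with shift at least $i$. The union of $X'$ and the part of $X$ up
  to time $i+\ell$ lies between $A$ and $X$, and no member of $\Theta$ fails
  in it. So it equals $X$. Hence the part of $X$ from time $i$ on is
  determined, up to the shift, by the window at $i$ and by $i \bmod \pi$.
  These data repeat within $\pi 2^{|Y|(\ell+1)}$ steps, and $X$ is periodic
  from then on. The argument for early times is symmetric, and we multiply
  the two periods.

  A point is outside $X$ iff it is omitted by some superset of $A$ in which
  no member of $\Theta$ fails. This is a condition on each window separately.
  A nondeterministic machine guesses consecutive overlapping windows on an
  interval containing $[-t,t]$ and the time of the point, extended at both
  ends until a window repeats at a distance divisible by $\pi$. Such a
  sequence extends periodically to all of $\Z$, and every superset as above
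  yields such a sequence of exponential length. By Savitch's
  theorem~\cite{Sa}, membership in $X$ is decidable in polynomial space. The
  repeating windows of $X$ are then found by search.
\end{proof}

In particular, $\cl(A)$ is tame for each antecedent $A$ from $\Sigma$. For an
antecedent $A$ of an instance, let $\cl^+(A)$ be the unique periodic set
which agrees with $\cl(A)$ at all sufficiently late times. Define $\cl^-(A)$
in the same way for early times. Since $\Sigma$ is finite and these sets are
periodic, only finitely many of them occur. If $A' \subseteq \cl(A)$, then
$\cl^\pm(A') \subseteq \cl^\pm(A)$.

\begin{definition}
  Let $A$ be the antecedent of an instance. We denote by $P^0(A)$ the closure
  of $A$ under the instances $A' \Rightarrow B'$ with $A \nsubseteq \cl(A')$.
  We denote by $P^+(A)$ its closure under the instances with
  $\cl^+(A') \ne \cl^+(A)$, and by $P^-(A)$ its closure under those with
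  $\cl^-(A') \ne \cl^-(A)$. Let $\mathcal{T}_\Sigma$ consist of those sets
  $P^0(A)$, $P^+(A)$, and $P^-(A)$ with $A \Rightarrow B \in \Sigma$ which
  are not models of $\Sigma$.
\end{definition}

All three sets lie between $A$ and $\cl(A)$, and their construction commutes
with shifts. The passages to late and early times take the place of the
idempotents of Section~\ref{sec:pseudo}.

Say that a finite set $A$ \emph{refutes} $X$ if $A+s \subseteq X$ and
$\cl(A)+s \nsubseteq X$ for some $s \in \Z$.

\begin{theorem}\label{th:temp}
  Let $\Sigma$ be a finite temporal theory and let $\mathcal{A}$ be a finite
  family of finite subsets of $Y \times \Z$. There are finite sets $B_A$ such
  that $\{A \Rightarrow B_A;\, A \in \mathcal{A}\}$ is equivalent to $\Sigma$
  iff each of the at most $3|\Sigma|$ members of $\mathcal{T}_\Sigma$ is
  refuted by a member of $\mathcal{A}$.
\end{theorem}
\begin{proof}
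  The antecedents of an equivalent theory refute every set which is not a
  model of $\Sigma$. This gives the only-if part.

  Conversely, it suffices to show that $\mathcal{A}$ refutes every such set.
  Indeed, the formulas $A \Rightarrow \{\omega\}$ with $A \in \mathcal{A}$
  and $\omega \in \cl(A)$ then have the same models as $\Sigma$. Finitely
  many of them suffice to derive all formulas of $\Sigma$, and we merge those
  with the same antecedent.

  Suppose that $X$ is not a model and is not refuted by any member of
  $\mathcal{A}$. We first show that, for the antecedent $A$ of any instance,
  \begin{enumerate}\parskip=0pt
  \item[(a)] if $P^0(A) \subseteq X$, then $\cl(A) \subseteq X$;
  \item[(b)] if $P^+(A) \subseteq X$, then $X$ contains all sufficiently late
    points of $\cl(A)$, and similarly for $P^-(A)$ and early points.
  \end{enumerate}
  Let $P \subseteq X$ be the set in question. If $P$ is a model, then
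  $P = \cl(A)$ and we are done. Otherwise, some shift $C$ of a member of
  $\mathcal{A}$ satisfies $C \subseteq P$ and $\cl(C) \nsubseteq P$. As $X$
  is not refuted, $\cl(C) \subseteq X$. A derivation from $C$ which leaves
  $P$ uses an instance $A' \Rightarrow B'$ which fails in $P$, and we have
  $\cl(A') \subseteq \cl(C) \subseteq X$. By the definition of $P$, we get
  $A \subseteq \cl(A')$ in case~(a) and $\cl^\pm(A') = \cl^\pm(A)$, with the
  appropriate sign, in case~(b). Both claims follow.

  Among the instances which fail in $X$, choose $A_0 \Rightarrow B_0$ such
  that the pair $\pr{\cl^+(A_0)}{\cl^-(A_0)}$ is minimal under inclusion. Let
  $W$ be the set of instances which fail in $X$ and whose antecedents are
  contained in $\cl(A_0)$. By the minimality, all these antecedents have the
  same $\cl^+$ and $\cl^-$ as $A_0$. Hence no instance used to build
  $P^+(A_0)$ or $P^-(A_0)$ fails in $X$, and both sets are contained in $X$.
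  By~(b), the set $\cl(A_0) \setminus X$ is finite. The consequent of each
  member of $W$ meets this set, so $W$ is finite.

  Choose $A \Rightarrow B$ in $W$ with $\cl(A)$ minimal. Each instance
  $A' \Rightarrow B'$ used to build $P^0(A)$ has $\cl(A') \subsetneq \cl(A)$,
  so it does not fail in $X$. Thus $P^0(A) \subseteq X$, and~(a) gives
  $B \subseteq \cl(A) \subseteq X$, a contradiction.
\end{proof}

\begin{example}
  The sets $P^0(A)$, which correspond to the classic construction, do not
  suffice. Write $y_i$ for $\pr{y}{i}$, and let $\Sigma$ consist of
  \begin{align*}
    \{u_0\} \Rightarrow \{u_1\}, \quad \{v_0\} \Rightarrow \{v_1\}, \quad
    \{u_0,z_1\} \Rightarrow \{z_0\}, \quad \{u_0,v_0\} \Rightarrow \{z_0\}.
  \end{align*}
  The last formula is derivable from its own shift by one step and the other
  three formulas, and $P^0(\{u_0,v_0\})$ is a model. Still, the formula is
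  not redundant. This is detected by
  $P^+(\{u_0,v_0\}) = \{u_i,v_i;\, i \geq 0\}$.
\end{example}

\begin{theorem}\label{th:pspace}
  A minimum theory equivalent to a given finite temporal theory is
  computable. If time points are written in unary, its size can be computed
  in polynomial space, and computing the size is PSPACE-hard under
  polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
  The closures of the antecedents from $\Sigma$ are tame. Hence so are the
  sets of instances which define $P^0(A)$ and $P^\pm(A)$, the period being
  the product of the periods of the closures. By Lemma~\ref{le:tame}, the
  sets $P^0(A)$ and $P^\pm(A)$ are tame. Inspecting exponentially many
  windows, we find out which of them are models. By Theorem~\ref{th:temp},
  the minimum size is the least number of blocks in a partition of
  $\mathcal{T}_\Sigma$ such that each block is refuted by a single finite
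  set. All partitions can be tried in polynomial space, so it remains to test
  one block $X_1,\ldots,X_r$. We may assume that its members are
  $(t,\pi)$-periodic with common $t$ and $\pi$.

  The block is refuted by a single set iff there are finite sets
  $A \subseteq C$, a linear order on $C$, and shifts $s_1,\ldots,s_r$ such
  that
  \begin{itemize}\parskip=0pt
  \item each point of $C \setminus A$ is in the consequent of an instance
    whose antecedent consists of points of $C$ preceding it in the order, and
  \item $A \subseteq X_j+s_j$ and $C \nsubseteq X_j+s_j$ for all $j$.
  \end{itemize}
  A nondeterministic machine guesses $A$ and $C$ one time point after
  another. It stores their parts in $2\ell+1$ consecutive times, beginning
  and ending with empty parts. It also stores a linear order on the current
  part of $C$ which agrees with the previous order on the overlap, and checks
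  the first condition for the points in the middle time. Two linear orders
  which agree on the intersection of their domains have a common linear
  extension. So, by induction, the guessed orders extend to one linear order
  on $C$.

  For the second condition, the machine stores for each $j$ whether a point
  of $C$ outside $X_j+s_j$ has been seen, and the current time relative to
  $X_j$. This time is stored exactly within $[-t,t]$. Outside this interval,
  only its sign and its residue modulo $\pi$ are stored. The initial value is
  guessed, and so is the moment, compatible with the residue, at which a
  negative time reaches $-t$. These data determine membership in $X_j+s_j$,
  and each finite run corresponds to an actual shift $s_j$. The machine uses
  polynomial space, and Savitch's theorem gives the upper bound. Equivalence
  of finite theories is decidable by Lemma~\ref{le:tame}, so a theory of the
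  minimum size can then be found by search.

  For the lower bound, we use the usual simulation of a deterministic Turing
  machine on a tape of polynomial length, cf.~\cite{SiCl}. There is an
  attribute for each cell and each content of the cell, where the content
  includes the state if the head is present. Formulas of $\Sigma$ derive the
  content of a cell at time $1$ from the contents of the cell and its
  neighbors at time $0$. Further formulas derive $\pr{q}{0}$ from any
  accepting content at time $0$ and from $\pr{q}{1}$. If $A$ is the initial
  configuration at time $0$, then $\pr{q}{0} \in \cl(A)$ iff the machine
  accepts. Take an attribute $z$ not used so far and put
  \begin{align*}
    \Sigma' = \Sigma \cup
    \bigl\{A \cup \{\pr{z}{0}\} \Rightarrow \{\pr{q}{0}\}\bigr\}.
  \end{align*}
  If the machine accepts, then $\Sigma'$ is equivalent to $\Sigma$. Suppose
  it does not, and let $\Gamma$ be equivalent to $\Sigma'$. Sets without $z$
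  have the same closures under $\Sigma$ and $\Sigma'$, and these closures do
  not involve $z$. Hence the formulas of $\Gamma$ with no $z$ in the
  antecedent form a theory equivalent to $\Sigma$. It is a proper subset of
  $\Gamma$ because $\Sigma$ and $\Sigma'$ are not equivalent. Thus the
  machine accepts iff the minimum sizes for $\Sigma$ and $\Sigma'$ are
  equal.
\end{proof}

\section{Conclusion}\label{sec:concl}
Pseudo-intents describe the bases under every parameterization of a finite
lattice, provided that they are taken at all idempotents of the monoid. What
may fail is the correspondence of one formula to one pseudo-intent. The rank
bounds the extent of this failure and separates the monoids for which
minimization is polynomial under all actions from those for which it is
NP-complete. For time shifts, a similar description by finitely many sets
makes every finite theory effectively minimizable.

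Two questions are left open. The dichotomy classifies monoids and not their
individual actions. Our lower bound is for the regular action, and other
actions of a monoid of rank at least three may be tractable. It would be
useful to classify all fixed actions on a finite lattice of degrees. It is
also natural to ask whether Theorems~\ref{th:cover} and~\ref{th:temp} have a
common generalization, which would apply to formulas that are both graded and
temporal.

\footnotesize
\begin{thebibliography}{99}

\bibitem{Ba}
M.~Babin, \emph{Completeness of canonical closure representations is
  coNP-complete}, arXiv:2607.18534 (2026).

\bibitem{BeVy}
R.~Belohlavek and V.~Vychodil, \emph{Attribute dependencies for data with
  grades}, arXiv:1402.2071 (2014).

\bibitem{ChIm}
J.~Chomicki and T.~Imieli\'nski, \emph{Temporal deductive databases and
  infinite objects}, Proc. PODS, 1988, pp.~61--73.

\bibitem{Ed}
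J.~Edmonds, \emph{Paths, trees, and flowers}, Canad. J. Math. \textbf{17}
(1965), 449--467.

\bibitem{GaOb}
B.~Ganter and S.~Obiedkov, \emph{Conceptual exploration}, Springer, 2016.

\bibitem{GuDu}
J.-L.~Guigues and V.~Duquenne, \emph{Familles minimales d'implications
  informatives r\'esultant d'un tableau de donn\'ees binaires}, Math. Sci.
Humaines \textbf{95} (1986), 5--18.

\bibitem{Jo}
D.~S.~Johnson, \emph{Approximation algorithms for combinatorial problems},
J. Comput. System Sci. \textbf{9} (1974), 256--278.

\bibitem{Ka}
R.~M.~Karp, \emph{Reducibility among combinatorial problems}, Complexity of
Computer Computations, Plenum, 1972, pp.~85--103.

\bibitem{Mai}
D.~Maier, \emph{Minimum covers in the relational database model}, J. ACM
\textbf{27} (1980), 664--674.

\bibitem{Sa}
W.~J.~Savitch, \emph{Relationships between nondeterministic and deterministic
  tape complexities}, J. Comput. System Sci. \textbf{4} (1970), 177--192.

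\bibitem{SiCl}
A.~P.~Sistla and E.~M.~Clarke, \emph{The complexity of propositional linear
  temporal logics}, J. ACM \textbf{32} (1985), 733--749.

\bibitem{St}
B.~Steinberg, \emph{Representation theory of finite monoids}, Springer, 2016.

\bibitem{TrVy:Log}
J.~Triska and V.~Vychodil, \emph{Logic of temporal attribute implications},
arXiv:1412.3633 (2014).

\bibitem{TrVy:Min}
J.~Triska and V.~Vychodil, \emph{Minimal bases of temporal attribute
  implications}, Ann. Math. Artif. Intell. \textbf{83} (2018).

\bibitem{Vy:Min}
V.~Vychodil, \emph{On minimal sets of graded attribute implications},
arXiv:1405.7076 (2014).

\bibitem{Vy:Par}
V.~Vychodil, \emph{Parameterizing the semantics of fuzzy attribute
  implications by systems of isotone Galois connections}, arXiv:1410.6960
(2014).

\bibitem{Vy:Wit}
V.~Vychodil, \emph{Computing sets of graded attribute implications with
  witnessed non-redundancy}, arXiv:1511.01640 (2015).

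\bibitem{Vy:CS}
V.~Vychodil, \emph{Closure structures parameterized by systems of isotone
  Galois connections}, arXiv:1701.02445 (2017).

\bibitem{Wild}
M.~Wild, \emph{The joy of implications, aka pure Horn functions: mainly a
  survey}, arXiv:1411.6432 (2014).

\end{thebibliography}

\end{document}
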